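\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step (#1):} \emph{#2}}

\begin{document}
\title[Horizons of approximate controllability]{Horizons of approximate controllability for non-autonomous parabolic systems and impulsive evolution inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how the approximate controllability of a non-autonomous parabolic system can depend on the time horizon. Under the Tanabe--Sobolevskii hypotheses with compact resolvent, a subset of $(0,T]$ is the set of controllable horizons of some system if and only if it is closed under increasing limits. Thus a system can be approximately controllable at exactly one time, or exactly on a Cantor set. First, we characterize the codimension of the closed reachable set as a function of the horizon. Every possible function is produced by a small $C^\infty$ perturbation of one fixed non-self-adjoint system with a scalar control. Next, we realize every possible set of horizons by a heat equation in dimension $d\ge2$, controlled from any nonempty open set that is not dense. Its diffusion matrix can be any uniformly elliptic H\"older function of time alone that has trace one and is uniformly rough of some order below $1/3$. Only a small real potential, smooth in space, depends on the prescribed set. The sets of horizons persist under bounded multi-valued delay terms and bounded impulses. Hence the controllability theorem of Arora, Mohan and Dabas cannot be extended to any horizon other than the one at which its resolvent condition is assumed.
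\end{abstract}
\keywords{approximate controllability, evolution family, impulsive functional differential inclusion, backward uniqueness, unique continuation}
\subjclass[2020]{93B05, 35K90, 35B60, 34K09}
\maketitle

\section{Introduction}
Diffusion in a medium whose properties change with time leads to parabolic equations with time dependent generators. Because of smoothing, such an equation can usually be steered only close to a given state. A standard way to prove this approximate controllability for a nonlinear system is to derive it from the same property of the linear part, see \cite{Na,Ma,RMA}.

Arora, Mohan and Dabas \cite{AMD} did so for the inclusion
\begin{equation}\label{incl}
\left\{\begin{aligned}
y'(t)&\in \mathrm A(t)y(t)+\mathrm Bu(t)+\mathrm F(t,y_t),\quad t\in J=[0,T],\ t\ne t_k,\\
\Delta y|_{t=t_k}&=I_k(y(t_k)),\qquad y_0=\phi,
\end{aligned}\right.
\end{equation}
with finitely many impulses and infinite delay. The generators $\mathrm A(t)$ are H\"older continuous in $t$, and $\mathrm F$ and $I_k$ are bounded. Their resolvent condition (H0) amounts to the approximate controllability at time $T$ of
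\begin{equation}\label{lin}
y'(t)=\mathrm A(t)y(t)+\mathrm Bu(t),
\end{equation}
and their conclusion concerns the same time $T$.

One expects more. Let $\mathcal T$ be the set of horizons $b\in(0,T]$ at which \eqref{lin} is approximately controllable. For an analytic semigroup, $\mathcal T$ is empty or equal to $(0,T]$ (cf.\ \cite{Fa}). By a change of time, the same holds for the operators $a(t)\partial_x^2$ in the application of \cite{AMD}. If the adjoint equation has the backward uniqueness property, as in \cite{LM}, then controllability at one horizon implies controllability at all later ones. This raises the question of what the hypotheses of \cite{AMD} imply about $\mathcal T$.

The closest earlier examples concern uniqueness. Pli\'s \cite{Pl} and Miller \cite{Mi} showed that unique continuation and backward uniqueness can fail for H\"older coefficients. Del Santo and Prizzi \cite{DP1,DP2} obtained backward non-uniqueness with a principal part depending only on time; their examples contain first order terms and are not localized in space. Filonov \cite{Fi} found a compactly supported eigenfunction of an elliptic operator whose coefficients are rough in space. In the positive direction, Koch and Tataru \cite{KT} proved spatial unique continuation for coefficients that are Lipschitz in space and $C^{1/3}$ in time. A failure of either uniqueness property alone does not make a system lose controllability after having gained it. For that, one and the same adjoint solution must be invisible to the control and must become zero in finite time.

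We construct such solutions and obtain the following answer.
\begin{enumerate}
\item The set $\mathcal T$ is closed under increasing limits. More precisely, the codimension of the closed reachable set is lower semicontinuous from the left (Lemma \ref{nec}).
\item There is no other restriction on this codimension, even in a Hilbert space, with one scalar control and with $\mathrm A(\cdot)$ of class $C^\infty$ (Theorem \ref{abstract}).
\item Every set closed under increasing limits is the set $\mathcal T$ of an equation
\[
\partial_ty=a(t):\nabla^2y+V(t,x)y+\mathbf 1_\omega u
\]
in dimension $d\geq2$ (Theorem \ref{heat}). The smooth bounded domain, the non-dense open set $\omega\neq\varnothing$ and the H\"older matrix $a(t)$, subject to the roughness Assumption \ref{rough}, can be fixed in advance. The potential $V$ is real, small and smooth in $x$.
\end{enumerate}
The construction behind (3) entails that the exponent $1/3$ of \cite{KT} cannot be lowered. What we need from it is stronger: for a given matrix $a(t)$, the solution lives in a prescribed ball and dies at a prescribed time.

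Several ideas are borrowed. Gluing approximate solutions where they are dominated by their neighbours is classical \cite{Pl,Ho}, and so are Gaussian beams \cite{Ra} and the spectral instability of long Jordan blocks \cite{TE}. The damping used to obtain a real potential resembles the nudging method of data assimilation \cite{AOT}.

Section \ref{pre} contains the hypotheses and the necessary condition. Section \ref{sec3} treats abstract systems. Section \ref{sec4}, which is independent of Section \ref{sec3}, constructs the localized solutions. We apply them to the heat equation in Section \ref{sec5}.

\section{Preliminaries}\label{pre}
Let $\X$ be a real separable reflexive Banach space, $\mathbb U$ a separable Hilbert space and $\mathrm B\in\mathcal L(\mathbb U,\X)$. Resolvents refer to the complexification.

\subsection{Evolution family} We use the hypotheses of \cite{AMD}.
\begin{Assumption}\label{R}
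(R1) The operators $\mathrm A(t)$, $t\in J$, are closed and have a common dense domain.

(R2) $\|(\zeta-\mathrm A(t))^{-1}\|\le C/(1+|\zeta|)$ for $\operatorname{Re}\zeta\ge0$.

(R3) $\|(\mathrm A(t)-\mathrm A(s))\mathrm A(r)^{-1}\|\le C|t-s|^\kappa$ for all $r,s,t\in J$ and some $\kappa\in(0,1]$.

(R4) The resolvents are compact.
\end{Assumption}
Under (R1)--(R3), there is a strongly continuous evolution family $\mathrm U(t,s)$ such that $\mathrm U(\cdot,s)y$ solves the homogeneous equation classically for $t>s$ \cite[Chapter 5, Theorem 6.1]{Pa}.

In our examples, $\X$ is a Hilbert space and $\mathrm A(t)^*$ also satisfies (R1)--(R3). Hence
\begin{equation}\label{adj}
-\psi'(s)=\mathrm A(s)^*\psi(s)\quad(0\le s<b),\qquad \psi(b)=h,
\end{equation}
has a solution continuous on $[0,b]$. For any such solution, $(\mathrm U(t,s)y,\psi(t))$ is constant in $t\in[s,b]$. Therefore $\psi(s)=\mathrm U(b,s)^*h$.

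\subsection{The defect}
The annihilator of the set of states that \eqref{lin} reaches from $0$ at time $b$, with $u\in L^2(0,b;\mathbb U)$, is
\[
\mathcal N(b)=\{h\in\X^*:\ \mathrm B^*\mathrm U(b,s)^*h=0\ \text{ for all }s\in[0,b]\}.
\]
\begin{Def}
The \emph{defect} of \eqref{lin} is $n(b)=\dim\mathcal N(b)$, so that $\mathcal T=\{n=0\}$. A subset of $(0,T]$ is \emph{left open} if, with each of its points $b$, it contains an interval $(b-\delta,b]$. Equivalently, its complement is closed under increasing limits. A function $n_*:(0,T]\to\{0,1,\dots,\infty\}$ is \emph{admissible} if $\{n_*\ge k\}$ is left open for every integer $k\ge1$.
\end{Def}

\begin{lem}\label{nec}
Under (R1)--(R3), the defect is admissible. In particular, $\mathcal T$ is closed under increasing limits.
\end{lem}
\begin{proof}
For $b'<b$, the operator $\mathrm U(b,b')^*$ maps $\mathcal N(b)$ into $\mathcal N(b')$. Let $h_1,\dots,h_k\in\mathcal N(b)$ be independent, and choose $y_i\in\X$ with $\langle y_i,h_j\rangle=\delta_{ij}$. The matrix $\langle\mathrm U(b,b')y_i,h_j\rangle$ tends to the identity as $b'\uparrow b$. So the vectors $\mathrm U(b,b')^*h_j$ are independent for $b'$ close to $b$.
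\end{proof}

\begin{lem}\label{dec}
Every admissible function is a sum $\sum_m\mathbf 1_{(s_m,b_m]}$ of at most countably many terms, with $0\le s_m<b_m\le T$.
\end{lem}
\begin{proof}
We have $n_*=\sum_{k\ge1}\mathbf 1_{\{n_*\ge k\}}$. The components of a left open set are nondegenerate intervals $(s,b]$ or $(s,b)$. An interval of the second kind is a countable disjoint union of intervals of the first kind.
\end{proof}

\subsection{The inclusion}
We use the phase space $\mathcal B_g$ with the integral norm from \cite[Section 2.3]{AMD}, and hypotheses (H2)--(H5) of that paper.
\begin{Assumption}\label{H}
The map $\mathrm F$ on $J\times\mathcal B_g$ has nonempty, convex, weakly compact values in $\X$. It is upper hemicontinuous in the second variable and has a measurable selection in the first. There is $\gamma\in L^1(J)$ with $\|\mathrm F(t,\cdot)\|\le\gamma(t)$. The maps $I_k:\X\to\X$ are continuous and have bounded range.
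\end{Assumption}
The inclusion is approximately controllable at $b$ if the values $y(b)$ of its mild solutions, for all controls, are dense in $\X$.
\begin{lem}\label{transfer}
Let $\X$ be a Hilbert space and let Assumptions \ref{R} and \ref{H} hold. For any $\phi\in\mathcal B_g$, the inclusion \eqref{incl} is approximately controllable at $b$ if and only if $b\in\mathcal T$.
\end{lem}
\begin{proof}
Sufficiency is \cite[Theorems 4.7 and 4.9]{AMD} on the interval $[0,b]$. Conversely, let $0\ne h\in\mathcal N(b)$. In the variation of constants formula for $(y(b),h)$, the control term vanishes. The other terms are bounded independently of the control and the solution. So the values $y(b)$ lie between two parallel hyperplanes.
\end{proof}

\section{Existence of systems with a prescribed defect}\label{sec3}
We first define the unperturbed generator. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. For $\lambda\ge1$, $s>s_0$ and integers $i\ge2$, put
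\[
\mu(s)=\frac{\lambda}{(s-s_0)^2},\qquad f_{i,0}=\chi(\mu^{1/4}-i),\qquad f_{i,j+1}=2i^{-4}(i^4-\mu-\partial_s)f_{i,j}.
\]
On the support of $f_{i,0}$, we have $|i^4-\mu|\le Ci^3$ and $(s-s_0)^{-1}\le\mu^{1/2}\le Ci^2$. Hence $|\partial_s^l\mu^{1/4}|\le C_li^{3l}$ for $l\ge1$, and $|\partial_s^l(i^4-\mu)|\le C_li^{3+3l}$ for $l\ge0$. Induction on $j$ gives
\begin{equation}\label{fij}
|\partial_s^lf_{i,j}|\le C_{j,l}\,i^{3l-j},
\end{equation}
with constants independent of $i$, $\lambda$ and $s_0$. Fix positive integers $q_i\to\infty$ growing so slowly that, for large $i$, we have $C_{j,l}\le i$ whenever $j,l\le q_i$.

Define $G_i$ on $\R^{q_i}$ by
\[
(G_iv)_j=-i^4v_j+\tfrac12i^4v_{j+1}\quad(0\le j<q_i),\qquad v_{q_i}:=0.
\]
Form the Hilbert sums $Z_m=\bigoplus_{i>m}\R^{q_i}$ and $Z=\bigoplus_{m\ge1}Z_m$. Let $G$ be the block diagonal operator on $Z$ with blocks $G_i$ and maximal domain. For $\operatorname{Re}\zeta\ge0$, the Neumann series gives
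\begin{equation}\label{res}
\|(\zeta-G_i)^{-1}\|\le 2/|\zeta+i^4|.
\end{equation}
Each block occurs finitely often. Thus $G$ and $G^*$ satisfy (R2) and (R4).

\begin{lem}\label{ext}
Let $m,k\ge1$, $\eta>0$ and $s_0\in[0,T)$. There are $K\in C^\infty(J;\mathcal L(Z_m))$ with $\|K\|_{C^k}<\eta$ and a solution $z\in C^\infty(J;Z_m)$ of $-z'=(G+K(s))z$ such that $z(s)\neq0$ exactly when $s>s_0$.
\end{lem}
\begin{proof}
Take $\lambda$ so large that $\mu^{1/4}>m+1$ on $(s_0,T]$. On this interval, let $f(s)\in Z_m$ have the entries $f_{i,j}(s)$, $0\le j<q_i$. At most two blocks of $f(s)$ are nonzero, and $\|f(s)\|\ge1$. The recursion gives
\[
-f'-\mu f=Gf+r,
\]
where $r$ has the entry $\frac12i^4f_{i,q_i}$ in the last place of block $i$, and zeros elsewhere. By \eqref{fij} and the choice of $q_i$,
\[
\|\partial_s^lf\|\le C_l\mu^{l+1},\qquad\|\partial_s^lr\|\le C_{l,N}\mu^{-N}\quad\text{for all }l,N,
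\]
uniformly in $\lambda$. For $s>s_0$, set $z=e^{-\lambda/(s-s_0)}f$ and $Kv=\|f\|^{-2}(v,f)\,r$. Then the equation holds, and both $z$ and $K$ extend smoothly by zero to $s\le s_0$. Since $\mu\ge\lambda/T^2$, we have $\|K\|_{C^k}\to0$ as $\lambda\to\infty$.
\end{proof}

We can now prove the converse of Lemma \ref{nec}.
\begin{theorem}\label{abstract}
Let $\X=Z\times\R$, $\mathbb U=\R$, $\mathrm A_0=G^*\oplus(-1)$ and $\mathrm Bu=(0,u)$. For every admissible function $n_*$, every $k\ge1$ and every $\eta>0$, there is $\mathrm E\in C^\infty(J;\mathcal L(\X))$ with $\|\mathrm E\|_{C^k}<\eta$ such that $\mathrm A(t)=\mathrm A_0+\mathrm E(t)$ satisfies (R1)--(R4) with $\kappa=1$ and the defect of \eqref{lin} equals $n_*$.
\end{theorem}
\begin{proof}
We may assume that $\eta$ is small. Then (R1)--(R4) follow from \eqref{res} by perturbation, for $\mathrm A(t)$ and for $\mathrm A(t)^*$.

\step{1}{The system.} Write $n_*=\sum_m\mathbf 1_{(s_m,b_m]}$. Lemma \ref{ext} with $s_0=s_m$ gives $K_m$ and $z_m$, with $\|K_m\|_{C^{k+m}}<2^{-m-1}\eta$. If the sum is finite, assign the empty interval and $K_m=0$ to the unused indices. Then $K=\bigoplus_mK_m$ is smooth. Consider the separable Fr\'echet space
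\[
\mathcal F=\{c\in C^\infty(J;Z):\ (c(s),z_m(s))=0\ \text{ for all $m$ and all } s\in(s_m,b_m]\}.
\]
For $c\in\mathcal F$ with $\|c\|_{C^k}<\eta/2$, define
\[
\mathrm A(s)^*(z,\theta)=\big(Gz+K(s)z,\ -\theta+(c(s),z)\big).
\]
By \eqref{adj}, $\mathcal N(b)$ consists of the vectors $(z(b),0)$, where $z$ solves
\begin{equation}\label{z}
-z'=(G+K(s))z
\end{equation}
on $[0,b]$ and $(c,z)=0$ on $[0,b]$.

\step{2}{Choice of $c$.} Let $z$ solve \eqref{z} on $[0,b']$ and let $\chi_1\in C_c^\infty(0,b')$. Then $(-\partial_s-G)(\chi_1z)=\chi_1Kz-\chi_1'z$. By \eqref{res} and Plancherel's theorem, $(-\partial_s-G)^{-1}$ maps $H^l(\R;Z)$ boundedly into $H^{l+1}(\R;Z)$. By induction, for every compact interval $I\subset(0,b')$,
\begin{equation}\label{smooth}
\|z\|_{C^l(I;Z)}\le C_{l,I,b'}\|z(b')\|.
\end{equation}

Fix a rational $b'\leq T$, a compact interval $I\subset(0,b')$ with distinct rational endpoints, an integer $M$, and an element $e$ of a countable dense subset of $\mathcal F$. Let $\mathcal S$ be the set of solutions of \eqref{z} on $[0,b']$ with $\|z(b')\|\le M$ and $(e,z)\ge1$ on $I$. Put
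\[
\mathcal Z=\{c\in\mathcal F:\ (c,z)=0\text{ on $I$ for some }z\in\mathcal S\}.
\]
The data $z(b')$, $z\in\mathcal S$, form a bounded closed convex set, which is weakly compact. Hence $\mathcal Z$ is closed.

We claim that $\mathcal Z$ has empty interior. Every neighbourhood of a point $c\in\mathcal F$ contains a $C^l$-ball about $c$, for some $l$. So it contains $c+N^{-l-1/2}\sin(Ns)e$ for all large $N$. If these functions were in $\mathcal Z$, then
\[
N^{-l-1/2}\sin(Ns)=-\frac{(c(s),z^N(s))}{(e(s),z^N(s))}\quad\text{on }I,\qquad\text{with }z^N\in\mathcal S.
\]
By \eqref{smooth}, the right side is bounded in $C^{l+1}(I)$. The left side is not, which proves the claim.

There are countably many sets $\mathcal Z$. By Baire's theorem, we can fix $c\in\mathcal F$ outside all of them, with $\|c\|_{C^k}<\eta/2$.

\step{3}{Computation of the defect.} If $b\in(s_m,b_m]$, then $(c,z_m)=0$ on $[0,b]$. So $\mathcal N(b)$ contains the $n_*(b)$ nonzero orthogonal vectors $(z_m(b),0)$.

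Conversely, let $z$ solve \eqref{z} with $(c,z)=0$ on $[0,b]$. Then $(e,z)=0$ on $(0,b)$ for every $e\in\mathcal F$. Otherwise a multiple of $z$, restricted to some $[0,b']$, would belong to one of the sets $\mathcal S$, contrary to the choice of $c$.

Fix $m$. Let $\Pi(s)$ be the orthogonal projection of $Z_m$ onto $z_m(s)^\perp$ if $s\in(s_m,b_m]$, and the identity of $Z_m$ otherwise. It is smooth on some interval $(b-\delta,b]$. For $v\in Z_m$ and $\chi_1\in C_c^\infty(b-\delta,b)$, the function $e=\chi_1\Pi v$ lies in $\mathcal F$. Hence $\Pi(s)$ annihilates the $m$th component of $z(s)$ on $(b-\delta,b)$, and by continuity at $s=b$. So $z(b)$ lies in the closed span of the vectors $z_m(b)$ with $b\in(s_m,b_m]$. Thus $n(b)=n_*(b)$.
\end{proof}

\section{Localized solutions that vanish in finite time}\label{sec4}
For a symmetric matrix $Q$, write $|Q|$ for its operator norm and $Q[\zeta]=\sum Q_{ij}\zeta_i\zeta_j$, without conjugation. Put $P=\partial_t-a(t):\nabla^2$, where $a:\nabla^2=\sum a_{ij}\partial_i\partial_j$. We write $D^{j,\alpha}=\partial_t^j\partial_x^\alpha$, always with $j\in\{0,1\}$. A function is \emph{regular} if all these derivatives are continuous.

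\begin{Assumption}\label{rough}
Let $d\ge2$. The real symmetric $d\times d$ matrix $a(t)$ is continuous on $\R$, with $a(t)\ge c_0\mathrm I>0$ and $\operatorname{tr}a(t)=1$. There are $\beta\in(0,\frac13)$ and $c_1>0$ such that
\begin{equation}\label{ro}
\max_{t,t'\in I}\Big|\int_t^{t'}(a(s)-a_*)\,ds\Big|\ge c_1|I|^{1+\beta}
\end{equation}
for all sufficiently short compact intervals $I$ and all constant matrices $a_*$.
\end{Assumption}
An explicit example is given in Section \ref{sec5}. Apart from its constants, the assumption is invariant under affine changes of $t$.

\subsection{The weight}
Fix $L>0$ and an integer $\ell$ such that $\eps=1/(\ell+1)$ satisfies $8\eps\le1-3\beta$. Let $B_1$ be the unit ball, $\mathcal O=(-1,L)\times B_1$ and $\mathcal Q=[0,L)\times B_1$. The parameter $\lambda$ will be large. \emph{All constants below are independent of $\lambda$ and of the points considered.} Set
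\[
f=(1-|x|^2)^{-\ell},\quad g=(L-t)^{-2\ell-1},\quad p_0=-\lambda\nabla f,\quad \tau=(|p_0|^2+\lambda^2g')^{1/2},\quad\sigma=\tau^{-1-2\eps}.
\]
Put $\delta=\min\{1-|x|^2,L-t\}$. On $\mathcal O$, we have
\begin{equation}\label{tau}
\tau\asymp\lambda\delta^{-\ell-1},\qquad\delta^{-1}\le\tau^{\eps},\qquad \lambda f+\lambda^2g\ge c\tau^{1-\eps}.
\end{equation}
The space-time derivatives of order $i$ of $\tau$ and $p_0$ are $O(\tau^{1+i\eps})$, and $\lambda^2g''=O(\tau^{2+\eps})$.

Let $\varrho_R$ be a standard nonnegative mollifier at scale $R$, and put
\[
H(t,R)=\int\varrho_R(s)\int_{t-s}^ta(s')\,ds'\,ds,\qquad\text{so that}\quad\partial_tH=a-a*\varrho_R.
\]
Applying $R\partial_R$ only replaces $\varrho$ by another test function. Thus $|(R\partial_R)^iH|\le C_iR$ and $|\partial_t(R\partial_R)^iH|\le C_i$. Our weight is
\[
\Psi(t,x)=-\lambda f(x)-\lambda^2g(t)+H(t,\sigma(t,x))[p_0(x)].
\]
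Its last term is $O(\tau^{1-2\eps})$. The preceding bounds give
\begin{equation}\label{Psi}
\begin{gathered}
\Psi\le-c\tau^{1-\eps},\qquad|\nabla\Psi-p_0|\le C\tau^{1-\eps},\qquad|\nabla^2\Psi|\le C\tau^{1+\eps},\\
|\partial_t\Psi|\le C\tau^2,\qquad|\partial_t\nabla\Psi|\le C\tau^{2+\eps}.
\end{gathered}
\end{equation}

\subsection{Approximate solutions}
The roughness of $a$ is used only in the next lemma. It provides a solution which has size $e^\Psi$ at a given point and is much smaller on the whole boundary of a surrounding box.

\begin{lem}\label{beam}
Let $z_0=(t_0,x_0)\in\mathcal Q$ and $\tau_0=\tau(z_0)$. There are compact cylinders $\mathcal K\subset\mathcal K'\subset\mathcal O$, on which $\tau\asymp\tau_0$, and a complex regular function $w_0$ supported in $\mathcal K'$, such that:
\begin{enumerate}
\item[(i)] $|w_0|\le e^{\Psi+C\tau^{1/2}}$, and $|w_0(z)|\ge ce^{\Psi(z)}$ for $|z-z_0|\le\tau_0^{-2}$;
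\item[(ii)] on $\mathcal K$, $Pw_0=0$ and $|D^{j,\alpha}w_0|\le C_\alpha\tau^{2j+|\alpha|}|w_0|$;
\item[(iii)] outside $\mathcal K$, $|D^{j,\alpha}w_0|\le C_{\alpha,N}\tau^{-N}e^\Psi$ for every $N$.
\end{enumerate}
\end{lem}
\begin{proof}
Put
\[
r=\tau_0^{-3/2-\eps},\quad\sigma_0=\sigma(z_0)=r^2\tau_0^2,\quad\xi=x-x_0,\quad Q(t)=\int_{t_0}^ta,\quad p=\nabla\Psi(z_0),
\]
and write $p_0$ for $p_0(x_0)$. We work in the region $|t-t_0|\le2r$, $|\xi|\le2\tau_0^{-1/4}$. Since $\eps\le\frac18$, \eqref{tau} shows that it lies in $\mathcal O$ and that $\tau\asymp\tau_0$ there. Also $|Q|\le2r\le\sigma_0/2$.

\step{1}{A Gaussian solution.} Let $\zeta=p+\mathrm ike$, where the unit vector $e$ and the number $k\asymp\tau_0$ will be chosen in Step (2). Define
\[
v=\det(\mathrm I+Q/\sigma_0)^{-1/2}\exp\Big(\Psi(z_0)+\zeta\cdot\xi+Q[\zeta]-\tfrac14(\sigma_0\mathrm I+Q)^{-1}[\xi+2Q\zeta]\Big).
\]
This is a constant times $e^{\zeta\cdot\xi+Q[\zeta]}\Gamma(t,\xi+2Q\zeta)$, where $\Gamma$ is the Gaussian with Fourier transform $e^{-(\sigma_0\mathrm I+Q)[\,\cdot\,]}$. Since $P\Gamma=0$, we have $Pv=0$. The exponent is quadratic in $\xi$, with gradient $O(\tau_0)$ and Hessian $O(\tau_0^2)$. Therefore
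\begin{equation}\label{dv}
|D^{j,\alpha}v|\le C_\alpha\tau_0^{2j+|\alpha|}|v|.
\end{equation}

We have $|Q\zeta|^2\le C\sigma_0$. By \eqref{Psi},
\[
\Psi(t,x)=\Psi(t,x_0)+p\cdot\xi+O\big(\tau_0^{1/2}|\xi|+\tau_0^{1+\eps}|\xi|^2\big),
\]
and this error is $O(1+\tau_0^{-\eps}|\xi|^2/\sigma_0)$. It follows that
\begin{equation}\label{size}
\Phi(t)-C-C|\xi|^2/\sigma_0\ \le\ \log|v|-\Psi\ \le\ \Phi(t)+C-c|\xi|^2/\sigma_0,
\end{equation}
where
\[
\Phi(t)=Q(t)[p]-k^2Q(t)[e]-\Psi(t,x_0)+\Psi(z_0).
\]
Note that $\Phi(t_0)=0$ and $|\Phi'|\le C\tau_0^2$. In particular, $|\Phi|\le C\tau_0^{1/2}$.

We simplify $\Psi(t,x_0)$ in three ways. Replacing $\sigma(t,x_0)$ by $\sigma_0$ costs $O(\tau_0^{1-\eps}r)$. Linearizing $g$ costs $O(\tau_0^{2+\eps}r^2)$. Freezing $a*\varrho_{\sigma_0}$ at $t_0$ costs $O(\tau_0^2r^2/\sigma_0)$. All three errors are bounded, so $\Phi=\Phi_0+O(1)$ with
\[
\Phi_0(t)=\gamma_0(t-t_0)+Q(t)[p]-Q(t)[p_0]-k^2Q(t)[e],
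\]
where $\gamma_0=\lambda^2g'(t_0)+(a*\varrho_{\sigma_0})(t_0)[p_0]\asymp\tau_0^2$.

\step{2}{Choice of the frequency.} Put $t_-=t_0-r$. Apply \eqref{ro} on $[t_0,t_0+r]$ with $a_*=-Q(t_-)/r$. It gives $t_+=t_0+h$, $0<h\le r$, such that the matrix
\[
Y=\frac{hQ(t_-)+rQ(t_+)}{r+h}=\frac r{r+h}\big(Q(t_+)-ha_*\big)
\]
satisfies
\[
|Y|\ge cr^{1+\beta}\ge c\tau_0^{-2+2\eps}.
\]
The last inequality holds because $2-(\frac32+\eps)(1+\beta)=\frac{1-3\beta}2-\eps(1+\beta)\ge2\eps$. Since $|Y|\le2h$, we also get $h>\tau_0^{-2}$.

As $\operatorname{tr}a=1$, the matrix $Y$ has trace zero. So there is a unit vector $e$ with $Y[e]\ge|Y|/d$. Choose $k>0$ such that $\Phi_0(t_-)=\Phi_0(t_+)$, that is,
\[
k^2\int_{t_-}^{t_+}a[e]\,dt=\int_{t_-}^{t_+}\big(\gamma_0+a[p]-a[p_0]\big)\,dt.
\]
Since $|p-p_0|\le C\tau_0^{1-\eps}$, this gives $k\asymp\tau_0$. The common value equals the convex combination
\begin{equation}\label{drop}
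\Phi_0(t_\pm)=\frac{h\Phi_0(t_-)+r\Phi_0(t_+)}{r+h}=Y[p]-Y[p_0]-k^2Y[e]\le-c\tau_0^2|Y|\le-c\tau_0^{2\eps}.
\end{equation}

\step{3}{Cutting off.} Let
\[
\mathcal K=[t_-,t_+]\times\{|\xi|\le\tau_0^{-1/4}\},\qquad\mathcal K'=[t_--\tau_0^{-2},t_++\tau_0^{-2}]\times\{|\xi|\le2\tau_0^{-1/4}\}.
\]
On $\mathcal K'\setminus\mathcal K$, \eqref{size} gives $|v|\le Ce^{\Psi-c\tau_0^{2\eps}}$. Indeed, either $t$ is within $\tau_0^{-2}$ of $t_\pm$ and \eqref{drop} applies, or $|\xi|^2/\sigma_0\ge\tau_0^{1/2+2\eps}$. Take $w_0=\chi_0v$, where $0\le\chi_0\le1$ equals $1$ on $\mathcal K$, is supported in $\mathcal K'$, and satisfies $|D^{j,\alpha}\chi_0|\le C_\alpha\tau_0^{2j+|\alpha|}$. Now (i)--(iii) follow from \eqref{dv} and \eqref{size}.
\end{proof}

We add these functions with random coefficients to limit cancellation.
\begin{lem}\label{approx}
There are real regular functions $S>0$ and $w$ on $\mathcal Q$ such that, for all $\alpha$ and $N$,
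\begin{gather}
S\le Ce^{-c\tau^{1-\eps}},\qquad|D^{j,\alpha}S|\le C_\alpha\tau^{2j+|\alpha|}S,\label{S}\\
|D^{j,\alpha}w|\le C_\alpha\tau^{d+1+2j+|\alpha|}S,\qquad|\partial_x^\alpha Pw|\le C_{\alpha,N}\tau^{-N}S,\label{w}\\
\iint_{\mathcal E}\tau^{3d}\,dx\,dt\le C,\qquad\text{where }\ \mathcal E=\{|w|\le2\tau^{-4d-1}S\}.\label{E}
\end{gather}
\end{lem}
\begin{proof}
In each set $\mathcal Q\cap\{2^i\le\tau<2^{i+1}\}$, choose a maximal $4^{-i-1}$-separated subset. Let $w_\nu$ be the functions given by Lemma \ref{beam} at all these points. Their supports form a locally finite family, and at most $C\tau(z)^{2d+2}$ of them contain a given point $z$.

Put $S=(\sum_\nu|w_\nu|^2)^{1/2}$. By (i) and maximality, $S\ge ce^\Psi$. By (i) and \eqref{Psi}, the first bound in \eqref{S} holds. By (ii) and (iii),
\[
\Big(\sum_\nu|D^{j,\alpha}w_\nu|^2\Big)^{1/2}\le C_\alpha\tau^{2j+|\alpha|}S,\qquad\sum_\nu|\partial_x^\alpha Pw_\nu|\le C_{\alpha,N}\tau^{-N}S.
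\]
Differentiating $S^2$ now gives the second bound in \eqref{S}. Moreover, \eqref{w} holds for $w=\operatorname{Re}\sum_\nu\theta_\nu w_\nu$ whenever $|\theta_\nu|\le1$.

Let the $\theta_\nu$ be independent and uniformly distributed in the unit disc. At a given $z$, some $\nu$ satisfies $|w_\nu(z)|\ge c\tau^{-d-1}S$. The variable $\operatorname{Re}(\theta_\nu w_\nu(z))$ has density at most $C/|w_\nu(z)|$. Conditioning on the other coefficients gives $\mathbb P(z\in\mathcal E)\le C\tau^{-3d}$. By Fubini's theorem, some choice of the $\theta_\nu$ satisfies \eqref{E}.
\end{proof}

\subsection{Exact solutions}
The quotient $Pw/w$ need not be bounded, because $w$ has zeros. We correct $w$ so that the error is supported away from them.

\begin{theorem}\label{local}
Let Assumption \ref{rough} hold. Let $D\subset\R^d$ be an open ball, $s_0<b_0$, $k\ge1$ and $\eta>0$. There are real functions $V$ and $\psi$ with the following properties.
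\begin{enumerate}
\item[(i)] $V$ is supported in $[s_0,b_0]\times\overline D$ and belongs to $\mathrm{Lip}(\R;C^l(\R^d))$ for every $l$. Its norm in $\mathrm{Lip}(\R;C^k(\R^d))$ is less than $\eta$.
\item[(ii)] $\psi$ is regular on $(-\infty,b_0]\times\R^d$, vanishes for $x\notin D$, and solves
\[
-\partial_t\psi=a(t):\nabla^2\psi+V\psi.
\]
\item[(iii)] $\psi(t,\cdot)\not\equiv0$ exactly when $s_0<t\le b_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By translation, time reversal and parabolic scaling, we send $D$ to $B_1$, $b_0$ to $0$ and $s_0$ to some $L>0$. We must then solve $P\psi=V\psi$ for $t\ge0$.

Take $S$ and $w$ from Lemma \ref{approx}. Let $\vartheta:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. Put
\[
M=\tau^3\vartheta(\tau^{4d+1}w/S),\qquad\Theta=\tau^3\mathbf 1_{\mathcal E}.
\]
Then $\tau^3-M\le\Theta$ and $\|\Theta\|_{L^d(\mathcal Q)}\le C$. We look for a correction $\rho$ with
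\begin{equation}\label{rho}
P\rho+M\rho=-Pw\quad\text{in }\mathcal Q,\qquad\rho(0,\cdot)=0.
\end{equation}

\step{1}{A weighted energy estimate.} First solve \eqref{rho} on $[0,L-1/i]\times B_{1-1/i}$, with zero lateral data. All coefficients are bounded there. Fix $N$, and put $W=\tau^N/S$ and $q=W\rho$. Testing with $W^2\rho$ gives
\[
\frac12\frac d{dt}\|q\|_2^2+\int a[\nabla q]=\int\big(\partial_t\log W+a[\nabla\log W]-M\big)q^2-\int q\,WPw.
\]
By \eqref{S}, the bracket is at most
\[
C(1+N^2)\tau^2-M\le\tau^3-M+C_N\le\Theta+C_N.
\]
By \eqref{w}, $|WPw|\le C_N$. The H\"older and Gagliardo--Nirenberg inequalities give
\[
\int\Theta q^2\le\|\Theta\|_d\|q\|_{2d/(d-1)}^2\le C\|\Theta\|_d\|q\|_2\|\nabla q\|_2\le c_0\|\nabla q\|_2^2+C\|\Theta\|_d^2\|q\|_2^2.
\]
Since $d\ge2$, we have $\int_0^L\|\Theta(t)\|_d^2\,dt\le C$. Gronwall's lemma yields $\|q(t)\|_2\le C_N$, uniformly in $i$. A weak local limit as $i\to\infty$ is a solution of \eqref{rho} with
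\begin{equation}\label{L2}
\|\tau^N\rho/S\|_{L^2(\mathcal Q)}\le C_N\qquad\text{for every }N.
\end{equation}

\step{2}{Pointwise estimates.} By \eqref{S} and \eqref{w}, $|\partial_x^\alpha M|\le C_\alpha\tau^{3+(5d+3)|\alpha|}$. Extend $\rho$, $M$ and $Pw$ by zero to $t<0$. For $z=(t,x)\in\mathcal Q$, consider the cylinder $(t-R^2,t]\times B_R(x)$ with $R=\tau(z)^{-5d-3}$. On its intersection with $\mathcal Q$, the functions $\tau$ and $S$ are comparable to their values at $z$.

After scaling this cylinder to unit size, all space derivatives of the zeroth order coefficient in \eqref{rho} are bounded. We apply the interior energy estimate successively to the space derivatives of $\rho$, and then Sobolev's embedding. No time regularity of the coefficients is needed. For each $\alpha$, scaling back loses only a fixed power of $\tau$. So \eqref{L2} and \eqref{w} give
\begin{equation}\label{pw}
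|D^{j,\alpha}\rho|\le C_{\alpha,N}\tau^{-N}S\qquad\text{for all }\alpha,N,
\end{equation}
first for $j=0$, and then for $j=1$ by the equation. In particular, $\rho$ is regular on $\mathcal Q$.

\step{3}{The potential.} Put $\psi=w+\rho$, so that $P\psi=-M\rho$. Since $\tau\ge c\lambda$, for large $\lambda$ we have
\begin{equation}\label{low}
|\psi|\ge\tfrac12\tau^{-4d-1}S\qquad\text{wherever }|w|\ge\tau^{-4d-1}S.
\end{equation}
This set contains the support of $M$. Define $V=-M\rho/\psi$ on it, and $V=0$ elsewhere. Then $V$ is regular on $\mathcal Q$ and $P\psi=V\psi$.

Each derivative $D^{j,\alpha}$ of $M$ and of $\psi/S$ is bounded by a power of $\tau$. Hence \eqref{pw} and \eqref{low} give $|D^{j,\alpha}V|\le C_{\alpha,N}\tau^{-N}$ for all $N$. By \eqref{tau} and \eqref{S}, both $V$ and $\psi$ extend regularly by zero across $|x|=1$ and $t=L$. Since $V(0,\cdot)=0$, the extension of $V$ by zero to $t<0$ is Lipschitz with values in every $C^l$. Each of these norms tends to zero as $\lambda\to\infty$.

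\step{4}{The solution survives until time $L$.} Suppose that $\psi(t_1,\cdot)=0$ for some $t_1\in[0,L)$. As $V$ is bounded, the energy estimate gives $\psi=0$ for $t\ge t_1$. By \eqref{low}, the set $[t_1,L)\times B_1$ is then contained in $\mathcal E$. But $\tau^{3d}$ is not integrable on this set, which contradicts \eqref{E}.
\end{proof}

\section{Application}\label{sec5}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set with smooth boundary. Let $\omega\subset\Omega$ be open, nonempty and not dense. With $\X=L^2(\Omega)$ and $\mathbb U=L^2(\omega)$, consider
\begin{equation}\label{pde}
\left\{\begin{aligned}
\partial_ty&=a(t):\nabla^2y+V(t,x)y+\mathbf 1_\omega u&&\text{in }(0,T)\times\Omega,\\
y&=0&&\text{on }(0,T)\times\partial\Omega.
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{heat}
Let $a$ be H\"older continuous and satisfy Assumption \ref{rough}. Let $\mathcal T_*\subset(0,T]$ be closed under increasing limits, $k\ge1$ and $\eta>0$. There is a real potential $V\in\bigcap_l\mathrm{Lip}(J;C^l(\overline\Omega))$, of norm less than $\eta$ in $\mathrm{Lip}(J;C^k(\overline\Omega))$, such that \eqref{pde} satisfies (R1)--(R4) and is approximately controllable at $b\in(0,T]$ if and only if $b\in\mathcal T_*$. At every other horizon, its defect is infinite.
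\end{theorem}
\begin{proof}
\step{1}{Potential and evolution family.} By Lemma \ref{dec}, write $(0,T]\setminus\mathcal T_*=\bigcup_m(s_m,b_m]$, listing each interval infinitely often. Fix $x_*\in\Omega\setminus\overline\omega$ and a small $R>0$. Let $D_m$ be the ball with centre $x_*+2^{-m}Re_1$ and radius $2^{-m}R/10$. The doubled balls $2D_m$ are disjoint and lie in $\Omega\setminus(\overline\omega\cup\{x_*\})$. Since $d\ge2$, the open set
\[
\Omega'=\Omega\setminus\Big(\{x_*\}\cup\bigcup_m\overline{D_m}\Big)
\]
is connected. It contains $\omega$.

Theorem \ref{local}, applied to $D_m$, $s_m$ and $b_m$, gives $V_m$ and $\psi_m$, with $V_m$ of norm less than $2^{-m}\eta$ in $\mathrm{Lip}(\R;C^{k+m})$. Put $V=\sum_mV_m$.

We may assume that $\eta$ is small. Then $\mathrm A(t)=a(t):\nabla^2+V(t,\cdot)$, with domain $H^2(\Omega)\cap H_0^1(\Omega)$, is self-adjoint and uniformly negative. This gives (R1) and (R2). Elliptic regularity gives (R3), and Rellich's theorem gives (R4).

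\step{2}{Horizons outside $\mathcal T_*$.} If $b\in(s_m,b_m]$, then $\psi_m$ solves \eqref{adj} on $[0,b]$ and vanishes on $\omega$. So $0\ne\psi_m(b)\in\mathcal N(b)$. There are infinitely many such $m$, and the supports are disjoint. Hence $n(b)=\infty$.

\step{3}{Horizons in $\mathcal T_*$.} Let $b\in\mathcal T_*$ and $h\in\mathcal N(b)$. The solution $\psi$ of \eqref{adj} vanishes on $(0,b)\times\omega$.

In any open subset of $(0,b)\times\Omega$ where $V=0$, the function $\psi$ is real analytic in $x$. To see this, multiply it by a cutoff equal to $1$ near a given point, and represent the product by Duhamel's formula. The kernel is
\[
\det(4\pi Q)^{-1/2}\exp\big(-\tfrac14Q^{-1}[x-x']\big),\qquad Q=\int_t^{t'}a,\quad t'>t.
\]
The source vanishes near the given point. For $(t',x')$ in its support, the kernel is bounded and holomorphic in a fixed complex neighbourhood of $x$, which proves analyticity.

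It follows that $\psi=0$ on $(0,b)\times\Omega'$. Now fix $m$. Since $b\le s_m$ or $b>b_m$, we have $V=0$ on $(b-\delta_m,b)\times2D_m$ for some $\delta_m>0$. At these times, $\psi$ is analytic in $2D_m$ and vanishes on $2D_m\setminus\overline{D_m}$. So it vanishes on $2D_m$. Letting $t\uparrow b$, we find that $h=0$ almost everywhere on $\Omega'$ and on each $2D_m$. Thus $h=0$.
\end{proof}

\begin{Ex}\label{wei}
For $0<\kappa<1$ and a small $\eps_0>0$, let
\[
W(t)=\sum_{j\ge0}2^{-(1+\kappa)j}\sin(2^jt),\qquad a_\kappa(t)=\frac1d\big(\mathrm I+\eps_0W'(t)\operatorname{diag}(1,-1,0,\dots,0)\big).
\]
Here $W'$ is a Weierstrass function of class $C^\kappa$. We verify \eqref{ro} with $\beta=\kappa$.

Fix an integer $q\ge2$ with $\sum_{l\ge1}2^{(1+\kappa)l}\sin^q(\pi2^{-l-1})\le\frac12$. Given a short interval $I$, take the least $j$ such that $h=\pi2^{-j}$ satisfies $(q+1)h\le|I|$. Choose $t\in I$ within $h$ of the left endpoint, with $|\sin(2^jt)|=1$.

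Apply the $q$th forward difference with step $h$ to $W$ at $t$. It annihilates the terms of index greater than $j$. The term of index $j$ contributes $2^q2^{-(1+\kappa)j}$ in absolute value, and the lower terms contribute at most half as much. This difference also annihilates affine functions, and its norm is at most $2^q$. So the uniform distance on $I$ from $W$ to every affine function is at least $\frac122^{-(1+\kappa)j}\ge c|I|^{1+\kappa}$. Hence Theorem \ref{heat} applies to $a_\kappa$ for every $\kappa<1/3$.
\end{Ex}

\begin{rem}
The restriction $\kappa<1/3$ in Example \ref{wei} is necessary. If $a\in C^{1/3}$ and $V$ is bounded, an adjoint solution vanishing on $(0,b)\times\omega$ vanishes on $(0,b)\times\Omega$, by \cite[Theorem 2]{KT}. So $\mathcal T=(0,T]$ when $\kappa\ge1/3$. For the same reason, freezing $a$ and $V$ at any instant in Theorem \ref{heat} gives a system that is approximately controllable at every horizon.
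\end{rem}

Combining Theorems \ref{abstract} and \ref{heat} with Lemma \ref{transfer}, we obtain the result for inclusions.
\begin{cor}
Let $\mathcal T_*\subset(0,T]$ be closed under increasing limits. Take the system of Theorem \ref{heat}, or that of Theorem \ref{abstract} with $n_*=1-\mathbf 1_{\mathcal T_*}$. For all $\mathrm F$ and $I_k$ satisfying Assumption \ref{H} and every $\phi\in\mathcal B_g$, the inclusion \eqref{incl} is approximately controllable precisely at the horizons in $\mathcal T_*$.
\end{cor}

\section{Conclusions}
Under (R1)--(R4), the possible sets of controllable horizons are exactly the sets closed under increasing limits, and the possible defects are exactly the admissible functions. In particular, the resolvent condition of \cite{AMD} at one horizon implies controllability at no other horizon, earlier or later. Assuming that $\mathrm A(\cdot)$ is of class $C^\infty$ does not change this. Neither does assuming instead that the $\mathrm A(t)$ are self-adjoint second order operators, smooth in space, with an interior control. For \eqref{pde}, we have prescribed only the defects $0$ and $\infty$. We do not know whether finite positive defects can be prescribed in that class.

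\end{document}
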